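\documentclass[onecolumn,11pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newcommand{\V}{\mathcal{V}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator*{\argmin}{arg\,min}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}

\title{Sampling Strategies for Network Lasso\\ without Knowing the Clusters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The network compatibility condition (NCC) of Mara and Jung certifies that a sampling set suffices for learning a clustered graph signal, but it refers to the clusters that are to be learned. We show that one sampling set, computed in randomized polynomial time before any label is seen, competes with all such sets at once. Consider a connected graph with $N$ nodes and minimum cut weight $c$. Suppose that some unknown $m$ nodes satisfy the NCC with parameters $K$ and $L>1$, and put $\kappa=\max\{1,K/(Lc)\}$. On unweighted graphs one can take $\kappa\le N$. Then $O(\frac{L}{L-1}\,m\,\kappa^{2/(L+1)}\varepsilon^{-1}\log N)$ noiseless labels suffice to learn any $[0,1]$-valued signal with these clusters, up to mean absolute error $\varepsilon$, by linear programming. For the network Lasso itself we obtain the exponent $\frac12+\frac1{L+1}$, whereas bounds based on cut size have exponent one. We also prove two lower bounds, assuming local pseudorandom generators with polynomial stretch. For every fixed $L>1$ and $\gamma>0$, there are weighted instances with $m\le N^\gamma$ and $\kappa=O(N)$ on which $N^{1-\gamma}$ uniformly sampled labels leave every efficient estimator asymptotically no better than guessing. For $L<2$ and polynomially bounded $\kappa$, the same holds for every non-adaptive sampling strategy.
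\end{abstract}

\section{Introduction}

We study semi-supervised learning on a data graph whose nodes are data points and whose weighted edges express similarity. The labels form a graph signal that is constant on each of several unknown clusters. Labels are expensive, so we choose a small sampling set, obtain its labels in one batch, and infer the rest. The network Lasso \cite{HLB} performs this inference by penalizing total variation (TV). For binary labels it is closely related to minimum cut prediction \cite{BC}.

Mara and Jung \cite{MJ} showed that the network Lasso is accurate if the sampled nodes can drive a large enough flow across the cluster boundaries (see also \cite{JHM}). This is their network compatibility condition (NCC). They concluded that one should sample near the boundaries, and compared this rule with uniform sampling in an experiment. However, the boundaries are unknown at the time of sampling. This leaves two questions. If $m$ well-placed labels suffice, how many are needed when they must be placed without knowing the clusters? And can such a placement still be better than a uniform one?

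With unlimited computation the answers are simple. A counting argument shows that $O(m\log N)$ uniform labels give any fixed accuracy for binary signals on $N$ nodes. The corresponding estimator searches through all sets of $m$ nodes. This paper addresses both questions for polynomial-time methods.

Our main result, Theorem \ref{thm_main}, gives one sampling set that works simultaneously for all signals for which some $m$ nodes satisfy the NCC with parameters $K$ and $L>1$. For fixed $L$, fixed mean absolute error and noiseless labels, its size is $O(m\kappa^{2/(L+1)}\log N)$. Here $\kappa$ is the parameter $K$ measured against the minimum cut, and $\kappa\le N$ on unweighted graphs. Thus $L$, which controls noise amplification in \cite{MJ}, also controls the price of not knowing the clusters. Theorem \ref{thm_hard} shows, under a standard cryptographic assumption, that uniform sampling admits no such guarantee. On some weighted graphs our strategy needs an arbitrarily small power of $N$ labels, while every efficient estimator needs almost linearly many uniform ones.

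The closest earlier work bounds the prediction error by the weight of the boundary, for random samples \cite{KSS,Han} or for sampling sets optimized in advance \cite{GB,CGVZ,JMP}. The adaptive method of \cite{DNZ} uses a number of labels governed by the number of boundary nodes. These quantities can be of order $N$ even when $m=2$. Under the NCC, bounds in terms of boundary weight relative to the minimum cut give order $m\kappa$. To our knowledge, no polynomial-time guarantee with a smaller power of $\kappa$ was known for sampling sets chosen in advance.

Several ingredients of our proofs have antecedents. The flow that guides our sampling resembles lexicographically optimal flows \cite{Meg} and the weak inverse mean curvature flow \cite{HI}. We test it against a power of its potential, in the manner of Moser \cite{Mos}, and select nodes by a sampling argument in the style of Clarkson \cite{Cla}. Gaps between statistical and computational sample complexity go back to \cite{DGR}. Our hard instances combine the generator tree of \cite{GGM} with near-unanimous votes, as used in \cite{BP}.

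{\bf Outline.} Section \ref{sec_setup} sets up the learning problem. Section \ref{sec_main} presents the sampling strategy and its guarantee, and Section \ref{sec_hard} presents the lower bounds. Section \ref{sec_proofs} contains the proofs.

\section{Problem Formulation}
\label{sec_setup}

Let $\G=(\V,\E,\mathbf W)$ be a connected simple graph with $N\ge2$ nodes and positive edge weights $W_{ij}$. Its largest weighted degree is $d_{\max}$, and the weight of its minimum cut is $c$. For a signal $u\in\mathbb R^\V$ and a set of edges $\mathcal S$, write
\[
\|u\|_{\mathcal S}=\sum_{\{i,j\}\in\mathcal S}W_{ij}|u_i-u_j|,\qquad \|u\|_{\rm TV}=\|u\|_\E .
\]
For $A\subseteq\V$, let $\partial A$ be the set of adjacent ordered pairs $(i,j)$ with $i\in A$ and $j\notin A$. The total weight between disjoint sets $A,B$ is $W(A,B)$. A \emph{flow} is a function $f_{ij}=-f_{ji}$ on adjacent ordered pairs. Its net outflow at $i$ is $(\dv f)_i=\sum_jf_{ij}$, so that
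\begin{equation}
\label{eq_parts}
\sum_i u_i(\dv f)_i=\sum_{\{i,j\}\in\E}f_{ij}(u_i-u_j).
\end{equation}
Statements about running time refer to rational input data.

\subsection{Learning Graph Signals}

The unknown signal $x\in[0,1]^\V$ is constant on each cluster of an unknown partition $\F$ of $\V$. We choose a sampling set $\M$ and then observe $y_i=x_i$ for $i\in\M$. Noisy labels are treated at the end of Section \ref{sec_proof_main}. The network Lasso is
\begin{equation}
\label{eq_nlasso}
\hat x\in\argmin_{z\in\mathbb R^\V}\ \sum_{i\in\M}|z_i-y_i|+\lambda\|z\|_{\rm TV}.
\end{equation}
We measure the error by
\[
\|\hat x-x\|_\mu=\sum_i\mu_i|\hat x_i-x_i|,
\]
where $\mu$ is a given probability vector with positive entries, for instance the uniform one. Exact recovery is too much to ask of a set chosen in advance. Even on a path with a single jump, every interior node would have to be sampled.

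\subsection{Network Compatibility Condition}

Let $\partial\F$ be the set of edges between different clusters.

\begin{definition}[\cite{MJ}]
A set $\M^*\subseteq\V$ and a partition $\F$ satisfy the NCC with parameters $K>0$ and $L>1$ if, for every orientation of $\partial\F$, there is a flow $f$ such that
\begin{itemize}
\item each boundary edge carries $LW_{ij}$ in the prescribed direction;
\item $|f_{ij}|\le W_{ij}$ on all other edges;
\item $|\dv f|\le K$ on $\M^*$, and $\dv f=0$ elsewhere.
\end{itemize}
\end{definition}

For $m\ge1$, let $\X(m,K,L)$ consist of the signals in $[0,1]^\V$ that are constant on the clusters of some partition satisfying the NCC with some set of at most $m$ nodes. Put
\[
\kappa=\max\{1,K/(Lc)\}.
\]
The flows above always satisfy $|\dv f|\le Ld_{\max}$. We may therefore assume $K\le Ld_{\max}$, which gives $\kappa\le d_{\max}/c$. On unweighted graphs this is at most $N$.

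Orienting $\partial\F$ towards smaller values of a signal $u$ and applying \eqref{eq_parts} gives
\begin{equation}
\label{eq_ncc}
L\|u\|_{\partial\F}-\|u\|_{\E\setminus\partial\F}\le K\sum_{i\in\M^*}|u_i|.
\end{equation}
For binary $x$, the choice $u=2x-1$ shows that $\|x\|_{\rm TV}/c\le m\kappa/2$. Equality holds for two hubs joined by $n\ge L+1$ disjoint paths with edge weights $L,1,L$, when the boundary consists of the middle edges. In this example $m=2$, although all nodes except the hubs lie on the boundary.

\section{A Cluster-Oblivious Sampling Strategy}
\label{sec_main}

We let every node $i$ emit an amount $\mu_i$ of flow, which drains into the sampled nodes. A node is worth sampling if it would collect a large share of this flow.

\begin{definition}
A \emph{drainage} into a nonempty set $\M$ consists of a pressure $p\in[0,\infty)^\V$, vanishing on $\M$, and a flow $h$ such that
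\begin{itemize}
\item $h_{ij}\le W_{ij}p_i$ for all adjacent $i,j$, with equality if $p_i>p_j$;
\item $(\dv h)_i=\mu_i$ for all $i\notin\M$.
\end{itemize}
The \emph{load} of $s\in\M$ is $\nu_\M(s)=\mu_s+\sum_jW_{sj}p_j$.
\end{definition}

Since $\mu$ is positive, so is the pressure outside $\M$. The load of $s$ is thus its own mass plus its inflow, and the loads sum to one.

\begin{lemma}
\label{lem_drain}
A drainage into $\M$ exists and can be computed in polynomial time. Its pressure $p^\M$ is unique, and $p^{\M'}\le p^\M$ whenever $\M\subseteq\M'$.
\end{lemma}

{\bf Sampling.} Fix an integer $k\ge2$. Call $s\notin\M$ \emph{influential} if $\nu_{\M\cup\{s\}}(s)>1/k$. Start with $\M=\emptyset$ and repeat the following until no node is influential.
\begin{itemize}
\item If there are at most $4k$ influential nodes, add all of them to $\M$.
\item Otherwise, draw $4k$ distinct influential nodes uniformly at random. Add them to $\M$ if doing so at least halves the number of influential nodes.
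\end{itemize}
This procedure uses neither the labels nor $m$, $K$ or $L$.

{\bf Estimation.} Besides the network Lasso, we use an estimator that seeks the labeling closest to satisfying the NCC. Let $p=p^\M$ and give node $i$ the price $\pi_i=p_i^{(L-1)/(L+1)}$. For $z\in[0,1]^\V$, define
\begin{equation}
\label{eq_Q}
Q(z)=\min_f\ \sum_i\pi_i\Big(L\sum_jW_{ij}(z_i-z_j)_++(\dv f)_i\Big)_+,
\end{equation}
where $f$ ranges over flows with $|f_{ij}|\le W_{ij}\min\{z_i,z_j\}$. If $z$ is the indicator of a cluster, $Q(z)$ is the cost of the supply needed to push $LW_{ij}$ through each of its boundary edges. Supply at sampled nodes is free. For binary labels we solve
\begin{equation}
\label{eq_lp}
\hat z\in\argmin\{Q(z)+Q(1-z):\ z\in[0,1]^\V,\ z=y\text{ on }\M\}.
\end{equation}
With the two flows as additional variables, this is a linear program of size $O(|\E|)$. For general labels, let $\hat z^{(t)}$ solve \eqref{eq_lp} for the labels $\one\{y>t\}$, and put $\hat x=\int_0^1\hat z^{(t)}dt$. This takes at most $|\M|+1$ linear programs. We call $\hat x$ the \emph{compatibility estimate}. Its guarantee holds for any prices between $\pi_i$ and $\frac32\pi_i$, so rational prices can be used.

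\begin{theorem}
\label{thm_main}
The sampling procedure runs in expected polynomial time and returns a set $\M$ of at most $4k\log_2N$ nodes. For every set it can return, all $m,K$, all $L>1$ and all $x\in\X(m,K,L)$, the noiseless labels on $\M$ yield
\begin{equation}
\label{eq_main}
\|\hat x-x\|_\mu\le36\,\frac{L+1}{L-1}\cdot\frac{m\,\kappa^{\alpha}}{k}
\end{equation}
in each of the following cases:
\begin{itemize}
\item[(a)] $\hat x$ is a compatibility estimate with parameter $L$, and $\alpha=\frac2{L+1}$;
\item[(b)] $\hat x$ solves the network Lasso \eqref{eq_nlasso} with $0<\lambda<1/d_{\max}$, and $\alpha=\frac12+\frac1{L+1}$.
\end{itemize}
\end{theorem}

On an unweighted graph, part (a) gives error $\varepsilon$ from $O(m\sqrt N\varepsilon^{-1}\log N)$ labels when $L=3$. On any graph, it gives error $\varepsilon$ from $O(m\varepsilon^{-1}\log N)$ labels when $L\ge2+\log\kappa$.

The latter bound is optimal up to the logarithm. On a star, the indicator of any $m-1$ leaves satisfies the NCC for every $L$, with $\M^*$ consisting of these leaves and the center. If these leaves are unsampled, it cannot be distinguished from zero. For uniform $\mu$ and $N<(m-1)/(2\varepsilon)$, error $\varepsilon$ therefore requires at least $N-m+1$ labels.

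\section{Limits of Efficient Sampling Strategies}
\label{sec_hard}

By \eqref{eq_ncc}, a signal in $\X(m,K,L)$ is the unique interpolant of minimum TV for its labels on $\M^*$, which we may take to be nonempty. Hence the class contains at most $(2N)^m$ binary signals. By a union bound, after $(m\ln(2N)+\ln(1/\delta))/\varepsilon$ independent samples from $\mu$, every consistent binary candidate has error at most $\varepsilon$ with probability at least $1-\delta$.

The next theorem shows that efficient estimators cannot imitate this search. It rests on the existence of local pseudorandom generators with polynomial stretch, a common assumption in cryptography \cite{Gol,App,JLS}.

\begin{assumption}
\label{ass}
There are maps $G:\{0,1\}^n\to\{0,1\}^{n^2}$, with each output depending on $O(1)$ inputs, such that circuits of polynomial size distinguish $G(z)$, for uniform $z$, from a uniform string with advantage only $o(1)$.
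\end{assumption}

Call an estimator \emph{efficient} if it is a possibly randomized circuit of size polynomial in $N$. The circuit may depend on the graph in an arbitrary way.

\begin{theorem}
\label{thm_hard}
Suppose Assumption \ref{ass} holds. Fix $0<\gamma<1$, and let $\mu$ be uniform.
\begin{itemize}
\item[(a)] For every fixed $L>1$, there are weighted graphs with $N\to\infty$ and random binary signals in $\X(m,K,L)$, with $m\le N^\gamma$ and $\kappa=O(N)$, on which every efficient estimator given at most $N^{1-\gamma}$ uniformly sampled labels has expected error at least $\frac12-o(1)$.
\item[(b)] For every fixed $1<L<2$, the same holds, with $\kappa=N^{O(1)}$, for every sampling set of size at most $N^{1-\gamma}$ that is chosen independently of the signal.
\end{itemize}
\end{theorem}

On the instances in part (a), Theorem \ref{thm_main} achieves any fixed accuracy with $O(N^{\gamma+2/(L+1)}\log N)$ labels. The exponent is arbitrarily small for large $L$ and small $\gamma$. So the choice of sampling set matters even without knowledge of the clusters, and the reason is computational. Part (b) shows that, under Assumption \ref{ass}, some power of $\kappa$ is unavoidable in \eqref{eq_main} when $L<2$.

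\section{Proofs}
\label{sec_proofs}

\subsection{Drainages}

\begin{proof}[Proof of Lemma \ref{lem_drain}]
We assign pressures from the largest value downwards. Maintain the set $R$ of unassigned nodes and positive supplies $b$ on it, starting with $R=\V\setminus\M$ and $b=\mu$. For $S\subseteq R$, let $w(S)=W(S,(R\cup\M)\setminus S)$. Initially $w(S)>0$ for all nonempty $S$, by connectivity.

Let $\ell$ be the maximum of $b(S)/w(S)$ over nonempty $S\subseteq R$, and let $B$ be an inclusion-maximal maximizer. Both can be found by parametric maximum flow \cite{GGT}. Set $p=\ell$ on $B$, and send $\ell W_{ij}$ along each edge from $B$ to $(R\cup\M)\setminus B$. The remaining net supply of a set $S\subseteq B$ is
\[
b(S)-\ell\,W(S,(R\cup\M)\setminus B)\le\ell\,W(S,B\setminus S),
\]
and it is zero for $S=B$. By the max-flow min-cut theorem, this supply can be balanced inside $B$ with capacities $\ell W_{ij}$.

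Remove $B$ from $R$, and add the flow received by each remaining node to its supply. Denote the new quantities by $b',w'$. For nonempty $S\subseteq R\setminus B$, maximality gives $b(B\cup S)<\ell w(B\cup S)$. Since $w(B\cup S)=w(B)-W(B,S)+w'(S)$, this says that $b'(S)<\ell w'(S)$. Hence $w'(S)>0$, and the next pressure is smaller than $\ell$. After at most $N$ steps we have a drainage. Each step divides by only one cut weight, so all numbers have polynomial length.

For the comparison, let $(p,h)$ and $(q,h')$ be drainages into any two sets. For real $t$, put
\[
Z_t=\{i:\ p_i>\max\{q_i,t\}\}.
\]
Consider $(i,j)\in\partial Z_t$. If $p_j<p_i$, then $h_{ij}-h'_{ij}\ge W_{ij}(p_i-q_i)$. Otherwise $q_i<p_i\le p_j\le q_j$, and so
\[
h'_{ij}=-W_{ij}q_j\le-W_{ij}p_j\le h_{ij}.
\]
Summing over $\partial Z_t$ gives
\begin{equation}
\label{eq_comp}
\sum_{(i,j)\in\partial Z_t,\ p_j<p_i}W_{ij}(p_i-q_i)\le\sum_{i\in Z_t}(\dv h-\dv h')_i .
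\end{equation}
The set $Z_t$ contains no sink of the first drainage. We claim that
\begin{equation}
\label{eq_sink}
\text{a nonempty $Z_t$ contains a sink of the second drainage.}
\end{equation}
Otherwise the right side of \eqref{eq_comp} vanishes, so the sum on the left has no terms. Then $h'_{ij}\le0$ on all of $\partial Z_t$, although the net outflow of $h'$ from $Z_t$ is $\mu(Z_t)>0$.

Now let $p$ and $q$ be pressures for $\M'$ and $\M\subseteq\M'$, respectively. The set $Z_0$ avoids $\M'$, and hence $\M$, so it is empty by \eqref{eq_sink}. This proves monotonicity, and $\M=\M'$ gives uniqueness.
\end{proof}

The next lemma shows that a node with small load can be enclosed cheaply when edges are weighted by pressure.

\begin{lemma}
\label{lem_cut}
Let $p=p^\M$, $s\notin\M$ and $\nu=\nu_{\M\cup\{s\}}(s)$. There is a set $U_s\ni s$, on which $p$ equals $p_s$, such that
\[
\mu(U_s)\le\sum_{(i,j)\in\partial U_s}W_{ij}\max\{p_i,p_j\}\le6\nu .
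\]
\end{lemma}

\begin{proof}
Let $(p,h)$ and $(q,h')$ be drainages into $\M$ and $\M\cup\{s\}$, and put $\ell=p_s>0$. The set $Z_\ell$ avoids $\M\cup\{s\}$, so it is empty by \eqref{eq_sink}. Since $q\le p$, it follows that $q=p$ wherever $p>\ell$.

For $t$ slightly below $\ell$, we therefore have $Z_t=\{i:p_i=\ell,\ q_i<\ell\}$. This set contains $s$, and the right side of \eqref{eq_comp} equals $\nu$. Define
\[
U_s=\{i:\ p_i=\ell,\ q_i<\ell/2\}\subseteq Z_t .
\]
Call $(i,j)\in\partial U_s$ \emph{descending} if $p_j<\ell$, and let $Y$ be the total weight of these pairs. By \eqref{eq_comp}, $Y\ell/2\le\nu$. Thus descending pairs contribute at most $2\nu$ to the sum in the lemma. They also carry at most $Y\ell/2\le\nu$ units of $h'$ out of $U_s$.

Every other pair $(i,j)\in\partial U_s$ has $p_j\ge\ell$ and $q_j\ge p_j/2>q_i$. It carries at least $W_{ij}p_j/2$ units of $h'$ into $U_s$. The net inflow of $h'$ into $U_s$ is $\nu-\mu(U_s)\le\nu$. So these pairs carry at most $2\nu$ in total, and contribute at most $4\nu$ to the sum.

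Finally, $U_s$ avoids $\M$, so $\mu(U_s)=\sum_{\partial U_s}h_{ij}\le\sum_{\partial U_s}W_{ij}p_i$.
\end{proof}

\subsection{Proof of Theorem \ref{thm_main}}
\label{sec_proof_main}

{\bf Size of the sampling set.} By Lemma \ref{lem_drain}, enlarging $\M$ never makes a node influential. Suppose there are more than $4k$ influential nodes. Let $A$ be the random set drawn by the procedure, and let $s$ be uniform among the other influential nodes. Given $A\cup\{s\}$, the node $s$ is uniform among its $4k+1$ elements. The loads in $\M\cup A\cup\{s\}$ sum to one, so fewer than $k$ of them exceed $1/k$. Hence $s$ remains influential with probability less than $1/4$. By Markov's inequality, the draw is accepted with probability at least $1/2$. Nodes are added in at most $\log_2N$ rounds, which proves the claims on size and time.

From now on, let $(p,h)$ be a drainage into the returned set $\M$. Lemma \ref{lem_cut} applies to every $s\notin\M$ with $\nu\le1/k$. The cut around $U_s$ has weight at least $c$, so
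\[
p\le P:=\frac6{kc}.
\]
Put $L'=L$ in case (a) and $L'=1$ in case (b). In both cases
\[
\alpha=\frac1{L+1}+\frac1{L'+1}<1 .
\]
Define $\psi=P^\alpha p^{1-\alpha}$, which vanishes on $\M$.

{\bf Comparing two labelings.} For $a\in\{0,1\}^\V$ and $\phi\in[0,\infty)^\V$, define the \emph{defect}
\[
\Delta_L(a,\phi)=\frac{L}{L+1}\sum_{a_i\ne a_j}W_{ij}(\phi_i+\phi_j)-\frac1{L+1}\sum_{a_i=a_j}W_{ij}|\phi_i-\phi_j|,
\]
where both sums run over undirected edges.

\begin{lemma}
\label{lem_two}
If $a,a'\in\{0,1\}^\V$ agree on $\M$, and $D=\{i:a_i\ne a'_i\}$, then
\[
(1-\alpha)\,\mu(D)\le\Delta_L(a,\psi\one_D)+\Delta_{L'}(a',\psi\one_D).
\]
\end{lemma}

\begin{proof}
A pair $(i,j)\in\partial D$ is separated by exactly one of $a,a'$, and contributes $(1-\alpha)W_{ij}\psi_i$ to the right side. An edge inside $D$ contributes at least $-\alpha W_{ij}|\psi_i-\psi_j|$. Other edges contribute zero. It thus suffices to prove
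\begin{equation}
\label{eq_iso}
\mu(D)\le\sum_{(i,j)\in\partial D}W_{ij}\psi_i-\frac\alpha{1-\alpha}\sum_{\{i,j\}\subseteq D}W_{ij}|\psi_i-\psi_j|.
\end{equation}
Let $u=(P/p)^\alpha\ge1$ on $D$, and $u=0$ elsewhere. By \eqref{eq_parts},
\[
\mu(D)\le\sum_i\mu_iu_i=\sum_{\{i,j\}\in\E}h_{ij}(u_i-u_j).
\]
A pair $(i,j)\in\partial D$ contributes at most $W_{ij}p_iu_i=W_{ij}\psi_i$. An edge inside $D$ contributes zero if $p_i=p_j$. If $p_i>p_j$, then $h_{ij}=W_{ij}p_i$, and it contributes
\[
-\alpha W_{ij}P^\alpha\int_{p_j}^{p_i}p_i\,t^{-\alpha-1}dt
\le-\alpha W_{ij}P^\alpha\int_{p_j}^{p_i}t^{-\alpha}dt
=-\frac\alpha{1-\alpha}W_{ij}(\psi_i-\psi_j).
\]
This proves \eqref{eq_iso}.
\end{proof}

{\bf Removing the unknown sources.} Put $\beta=12m\kappa^\alpha/k$.

\begin{lemma}
\label{lem_repair}
For each binary $x\in\X(m,K,L)$, there is a binary $\bar x$ that agrees with $x$ on $\M$ and satisfies
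\[
\|\bar x-x\|_\mu\le\beta/2,\qquad \Delta_L(\bar x,\phi)\le\beta\quad\text{for all }0\le\phi\le\psi .
\]
\end{lemma}

\begin{proof}
Let $\M^*$ be the set provided by the NCC. Let $U$ be the union of the sets $U_s$ over those $s\in\M^*$ with $p_s\ge P/\kappa$, and let $m_1$ be the number of these nodes. Set $\bar x=0$ on $U$ and $\bar x=x$ elsewhere. By Lemma \ref{lem_cut}, $U$ avoids $\M$ and $\mu(U)\le6m/k\le\beta/2$.

Every pair in $\partial U$ lies in some $\partial U_s$ and has $\max\{p_i,p_j\}\ge P/\kappa$. It therefore satisfies $\max\{\psi_i,\psi_j\}\le\kappa^\alpha\max\{p_i,p_j\}$, and
\begin{equation}
\label{eq_U}
\sum_{(i,j)\in\partial U}W_{ij}\max\{\psi_i,\psi_j\}\le6m_1\kappa^\alpha/k .
\end{equation}

Given $\phi$, let $\phi'=\phi\one_{\V\setminus U}$. Apply \eqref{eq_ncc} to $u=(2x-1)\phi'$. The edges separated by $x$ form a subset of $\partial\F$, and replacing $\partial\F$ by a subset only decreases the left side. Each $s\in\M^*\setminus U$ has $\psi_s\le P\kappa^{\alpha-1}$, and $K/(L+1)\le\kappa c$. Hence
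\[
\Delta_L(x,\phi')\le\frac K{L+1}\sum_{s\in\M^*\setminus U}\psi_s\le6(m-m_1)\kappa^\alpha/k .
\]

Now compare $\Delta_L(\bar x,\phi)$ with $\Delta_L(x,\phi')$ edge by edge. Edges outside $U$ contribute equally to both. Edges inside $U$ contribute at most zero to the first and zero to the second. On a pair in $\partial U$, the difference is at most $\frac{2L+1}{L+1}W_{ij}\max\{\psi_i,\psi_j\}$. Adding twice the bound \eqref{eq_U} completes the proof.
\end{proof}

{\bf Case (a).} First let $x$ be binary. Scaling all prices does not change \eqref{eq_lp}, so we may assume $\psi\le\pi\le\frac32\psi$. In \eqref{eq_Q}, write $\pi_i(r)_+=\max_{0\le\phi_i\le\pi_i}\phi_ir$. The minimax theorem and \eqref{eq_parts} give
\[
Q(z)=\max_{0\le\phi\le\pi}\Big[L\sum_i\phi_i\sum_jW_{ij}(z_i-z_j)_+-\sum_{\{i,j\}\in\E}W_{ij}\min\{z_i,z_j\}|\phi_i-\phi_j|\Big].
\]
Write $z^\theta=\one\{z>\theta\}$. For functions $\phi^0,\phi^1$ and a binary signal $a$, let $\phi[a]_i=\phi^{a_i}_i$. Integrating on each edge over $\theta$ shows that
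\begin{equation}
\label{eq_dual}
\frac{Q(z)+Q(1-z)}{L+1}=\max_{0\le\phi^0,\phi^1\le\pi}\int_0^1\Delta_L(z^\theta,\phi[z^\theta])\,d\theta .
\end{equation}
By Lemma \ref{lem_repair}, this is at most $\frac32\beta$ at the feasible point $\bar x$. The same bound holds at the minimizer $\hat z$.

Choose $\phi^0=\psi\bar x$ and $\phi^1=\psi(1-\bar x)$. Then $\phi[\hat z^\theta]=\psi\one\{\hat z^\theta\ne\bar x\}$ for every $\theta$. Apply Lemma \ref{lem_two} to $\bar x$ and $\hat z^\theta$, and integrate over $\theta$. Lemma \ref{lem_repair} bounds the first defect and \eqref{eq_dual} bounds the integral of the second, so
\[
(1-\alpha)\|\hat z-\bar x\|_\mu\le\beta+\tfrac32\beta .
\]
Since $1-\alpha=\frac{L-1}{L+1}$ and $\|\bar x-x\|_\mu\le\beta/2$, we obtain $\|\hat z-x\|_\mu\le3\beta\frac{L+1}{L-1}$. This is \eqref{eq_main}.

For general $x$, every signal $\one\{x>t\}$ lies in $\X(m,K,L)$. Integrating the binary bound over $t\in(0,1)$ proves (a).

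{\bf Case (b).} Since $\lambda d_{\max}<1$, resetting a sampled node to its label would strictly improve any signal that misses it. So $\hat x$ is an interpolant of minimum TV. It takes values in $[0,1]$, since clipping would otherwise reduce its TV. The optimality condition provides a flow $f$, conserved outside $\M$, with $|f_{ij}|\le W_{ij}$ on all edges and $f_{ij}=W_{ij}$ whenever $\hat x_i>\hat x_j$.

Let $a'=\one\{\hat x>t\}$. Applying \eqref{eq_parts} to $f$ and $u=(2a'-1)\phi$ gives $\Delta_1(a',\phi)\le0$ for all $0\le\phi\le\psi$. Lemmas \ref{lem_two} and \ref{lem_repair} now yield
\[
\|a'-\one\{x>t\}\|_\mu\le\frac\beta{1-\alpha}+\frac\beta2\le3\beta\,\frac{L+1}{L-1},
\]
because $1-\alpha=\frac{L-1}{2(L+1)}$. Integration over $t\in(0,1)$ proves (b). \hfill$\square$

{\bf Noisy labels.} For arbitrary observations $y\in[0,1]^\M$, both parts hold with the additional error term
\[
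3\,\frac{L+1}{L-1}\sum_{s\in\M}\Big(\mu_s+\sum_jW_{sj}\psi_j\Big)|y_s-x_s|.
\]
Indeed, at each threshold $t$, reset $\bar x_s$ to the observed bit wherever the two differ. Since $\phi_s=0$, this raises the defect in Lemma \ref{lem_repair} by at most $\sum_jW_{sj}\psi_j$, and the distance by $\mu_s$. It happens for a set of thresholds of length $|y_s-x_s|$.

\subsection{Proof of Theorem \ref{thm_hard}}

We build graphs whose clustered signals record the evaluation of a pseudorandom function. Fix an integer $g>L+1$, with $g=3$ in part (b).

{\bf From votes to the NCC.} Consider an ordered set of nodes. Each is either a \emph{root} or has a list of $g$ earlier nodes as its \emph{parents}, with repetitions allowed. In a binary labeling, a non-root is \emph{obedient} if it agrees with all but at most one entry of its list.

Let $C=\lceil L/(g-1-L)\rceil$. Process the non-roots $v$ in reverse order. Let $o_v$ be the total weight joining $v$ to later nodes. Join $v$ to each listed parent with weight $w_v=C(1+o_v)$, adding weights for repeated parents. Finally, connect the roots by a path of unit edges. The resulting graph is connected and has $c\ge1$.

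For any binary labeling, the partition into its two classes satisfies the NCC, with $K=Ld_{\max}$, as soon as $\M^*$ contains all roots and all disobedient nodes. To see this, prescribe the boundary flows and start with zero on the other edges. Process the nodes $v\notin\M^*$ in reverse order. The imbalance at $v$ is at most
\[
Lw_v+Lo_v\le(g-1)w_v .
\]
It can therefore be cancelled along the edges to the agreeing parents of $v$, which have not yet been used.

If every chain of parents has length at most $H$, the total weight is at most $N(2gC)^{H+2}$. Indeed, let $S_t$ be the sum of $gw_v$ over non-roots whose chains of descendants have length at most $t$. Then $S_t\le gC(N+S_{t-1})$, with $S_{-1}=0$. So constant depth gives $\kappa=O(N)$, and logarithmic depth gives $\kappa=N^{O(1)}$.

{\bf Computing with obedient nodes.} Call a formula in disjunctive normal form \emph{short} if it has fewer than $g$ terms, each with fewer than $g$ literals. For $z\in\{0,1\}^n$, let $E(z)$ list the values of all short formulas. This list has length $O(n^{g^2})$ and includes the bits of $z$.

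A formula that is not short can be given $g$ smaller formulas as parents, so that it is obedient for every $z$.
\begin{itemize}
\item If it has at least $g$ terms, obtain the parents by deleting one of the first $g$ terms. When the formula is false, so are all parents. When it is true, a true term is missing from at most one parent.
\item Otherwise some term has at least $g$ literals. Obtain the parents by deleting one of its first $g$ literals. When the formula is true, so are all parents. When it is false, a false literal of that term is missing from at most one parent.
\end{itemize}
By induction, every function of $O(1)$ bits of $z$ can be computed from $E(z)$ by $O(1)$ obedient nodes. A node can also copy another by listing it $g$ times.

Split $G(z)$ into $n$ strings $G_1(z),\dots,G_n(z)$ of length $n$. Every entry of $E(G_j(z))$ depends on $O(1)$ bits of $z$. There is thus a \emph{module} of constant depth and size $O(n^{g^2+1})$ that computes all $E(G_j(z))$ from $E(z)$. The all-zero labeling of a module is also obedient.

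{\bf The graph for (a).} Choose a constant $r$ with $\gamma(r+g^2+2)>g^2+2$. Draw $z_\emptyset\in\{0,1\}^n$ uniformly. For words $\tau$ of length less than $r$ over $\{1,\dots,n\}$, put $z_{\tau j}=G_j(z_\tau)$.

For each word $\tau$ of length at most $r$, create a block $B_\tau$ whose input nodes hold $E(z_\tau)$. If $|\tau|<r$, the block contains a module, and the inputs of $B_{\tau j}$ copy its $j$th output. If $|\tau|=r$, the block contains $n^{g^2+2}$ \emph{readout} nodes that copy the first bit of $z_\tau$. All blocks are called \emph{active}. The roots are the inputs of $B_\emptyset$, and they form $\M^*$. The depth is constant.

{\bf The graph for (b).} Use two roots, labeled $0$ and $1$. Since $g=3$, the OR of two nodes is obedient when its third parent is the root $1$. Create a block $B_{\tau,\omega}$, built like $B_\tau$, for each pair of words with $|\tau|+|\omega|=r$. Each input of $B_{\tau j,\omega}$ is the OR of the corresponding output nodes of the $n$ blocks $B_{\tau,\omega a}$. It is computed by a balanced binary tree, which we count as part of $B_{\tau j,\omega}$. The inputs of every $B_{\emptyset,\omega}$ are wired as copies of the root $0$. The depth is $O(\log n)$.

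Draw a uniform word $\omega^*$ of length $r$, independently of $z_\emptyset$. Label the inputs of $B_{\emptyset,\omega^*}$ by $E(z_\emptyset)$, and let all other non-roots be obedient. These inputs and the two roots form $\M^*$. Call $B_{\tau,\omega}$ \emph{active} if $\omega$ is a prefix of $\omega^*$. By induction, inactive blocks are identically zero. An active block has inputs $E(z_\tau)$, and all its labels can be computed from $z_\tau$ and $\omega^*$.

In both constructions the graph is independent of the signal. It has $N=(1+o(1))n^{r+g^2+2}$ nodes, almost all of which are readouts. Our choice of $r$ gives $|\M^*|\le N^\gamma$ for large $n$, and $N^{1-\gamma}=o(n^r)$.

{\bf Unpredictability.} Choose a uniform readout $v$, with word $\tau$. Call the $r+1$ active blocks indexed by prefixes of $\tau$ \emph{critical}. The sampling set $\M$ meets a critical block with probability $o(1)$. In (a), this holds because every block contains an $O(n^{-r})$ fraction of the nodes. In (b), the critical block at each level is uniform among the $n^r$ blocks of that level, independently of $\M$. So the probability is at most $N^{1-\gamma}/n^r$.

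Fix $v$, $\M$ and, in (b), $\omega^*$, such that no critical block is sampled. The seed $z_\emptyset$ is still uniform. Let $\mathbf z$ list the seeds $z_{\sigma j}$ for which $\sigma$ is a proper prefix of $\tau$ and $\sigma j$ is not a prefix of $\tau$. A circuit of polynomial size computes all observed labels from $\mathbf z$.

Along the path to $\tau$, starting at the empty word, replace $G(z_\sigma)$ by a uniform string, one step at a time. At each step, $z_\sigma$ is uniform and enters $(\mathbf z,z_\tau)$ only through $G(z_\sigma)$. By $r$ applications of Assumption \ref{ass}, circuits of polynomial size distinguish $(\mathbf z,z_\tau)$ from a uniform string with advantage $o(1)$. This bound is uniform in the choices we fixed, since they can be built into the circuit.

Clipping $\hat x_v$ to $[0,1]$ can only reduce its error. Consider the test that runs the estimator and accepts with probability $|\hat x_v-x_v|$. When $(\mathbf z,z_\tau)$ is uniform, $x_v$ is a fair bit independent of the observations, so the test accepts with probability $1/2$. For the actual signal, the expected error at $v$ is therefore at least $\frac12-o(1)$. Averaging over the fixed choices proves both parts. \hfill$\square$

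\section{Conclusions}

The NCC has algorithmic consequences even when the set that satisfies it is unknown. For noiseless labels and fixed mean absolute error, a sampling set chosen from the graph alone needs only $O(\frac L{L-1}\kappa^{2/(L+1)}\log N)$ times as many labels. Under Assumption \ref{ass}, no efficient estimator can obtain this guarantee from uniform samples, although exhaustive search can.

We have not shown that either exponent in Theorem \ref{thm_main} is optimal. In particular, for fixed $L\ge2$ it remains open whether efficient non-adaptive methods must pay any power of $\kappa$.

\end{document}
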